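# Proximal TDC Learning: The Exact Stepsize Ratio for Stability under Convex Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal difference learning with gradient correction (TDC) updates its auxiliary weights with a stepsize $\eta$ times that of its value weights. On-policy, it converges for every $\eta>0$. Mahadevan et al. added a proximal step to TDC to accommodate sparsity penalties and constraints. This paper answers three questions about the resulting method: (i) whether a convex regularizer can destroy convergence, (ii) which ratios $\eta$ prevent this, and (iii) when the method is an operator splitting scheme.

One explicit number $\eta^\star$, determined by the transition law and the span of the features, answers all three. Above $\eta^\star$, proximal TDC and its mirror-prox variant converge in every feature basis, for every convex constraint and every convex penalty of at most quadratic growth, with mean squared error $O(1/t)$ under Markovian sampling. Below $\eta^\star$, a linear constraint makes both diverge in some basis. On-policy, every ratio is safe for discount factors $\gamma\le\sqrt3/2$. For larger $\gamma$ the worst-case threshold is exactly
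$$\eta_\gamma=\frac{\gamma^2(4\gamma^2-3)}{4(1-\gamma^2)},$$
and a two-state chain attains it. The convergence proof tests the regularizer against a fractional derivative of the trajectory.

## 1 Introduction

Proximal reinforcement learning [1] regularizes gradient temporal difference methods by following each update with a proximal mapping. For GTD and GTD2 this is justified by a saddle-point formulation, which tolerates any convex regularizer. The same step is applied in [1] to TDC [2] and to an extragradient variant, TDC-MP. The authors found no splitting representation for TDC and left its convergence rate open.

This leaves three questions. (1) Proximal mappings are nonexpansive, and proximal TDC has the correct fixed point. Can the proximal step nevertheless make a convergent algorithm diverge? (2) If so, how much faster must the auxiliary weights learn, and must the ratio grow with the condition number of the features? (3) Is TDC ever a monotone splitting method?

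### 1.1 Illustrating the Problem

Let two states alternate deterministically, with $\gamma=0.99$, zero rewards, and features $\phi(1)=(2,10)$, $\phi(2)=(3,20)$. Sampling is on-policy, so TD, GTD2 and TDC all converge. Now run TDC with equal stepsizes under the constraint $\theta_2=0$, which the solution $\theta=0$ already satisfies. The expected update becomes
$$\frac{d}{d\tau}\begin{pmatrix}\theta_1\\w_1\\w_2\end{pmatrix}=-\begin{pmatrix}0.56&5.94&34.65\\0.56&6.5&40\\5.35&40&250\end{pmatrix}\begin{pmatrix}\theta_1\\w_1\\w_2\end{pmatrix}.$$
The linear coefficient of the characteristic polynomial is the sum of the principal $2\times2$ minors, $0.3136-45.3775+25<0$. Hence some eigenvalue has positive real part. Switching off one feature has made TDC diverge.

### 1.2 Elements of the Solution

The example combines a constraint to a line with two very different feature scales. We show that this simple mechanism is the worst possible one: no nonlinear regularizer and no richer feature spectrum requires a larger ratio. The on-policy thresholds are as follows.

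| $\gamma$ | $\le0.866$ | $0.9$ | $0.95$ | $0.99$ | $0.999$ |
|---|---|---|---|---|---|
| threshold for $\eta$ | $0$ | $0.26$ | $1.41$ | $11.3$ | $124$ |

Section 2 reviews the algorithms, and Section 3 defines the critical ratio. Section 4 states the results and discusses related work. All proofs are in the Appendix.

## 2 Background

### 2.1 Linear Value Function Approximation

For a sample $(s_t,r_t,s_t')$, let $\phi_t,\phi_t'\in\mathbb R^d$ be the features of $s_t,s_t'$. Throughout, $d\ge2$, $\gamma\in(0,1)$, $\eta>0$ unless stated otherwise, and $|\cdot|$ is the Euclidean norm. With expectations under the stationary law, put
$$C=\mathbb E[\phi\phi^\top],\quad B=\gamma\,\mathbb E[\phi\phi'^\top],\quad A=C-B,\quad b=\mathbb E[r\phi].$$
The mean squared projected Bellman error is $\mathrm{MSPBE}(\theta)=(b-A\theta)^\top C^{-1}(b-A\theta)$. The problem is *on-policy* if $s$ and $s'$ have the same stationary law.

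**Assumption 1 (Sampling).** The sample at time $t$ is a function of a finite irreducible Markov chain $Y_t$. The matrices $C$ and $A$ are nonsingular.

This covers independent sampling as well as a single trajectory.

### 2.2 Proximal TDC and TDC-MP

Write $z=(\theta,w)$ and $\delta_t=r_t+\gamma\phi_t'^\top\theta-\phi_t^\top\theta$. The TDC direction and its mean are
$$F_t(z)=\begin{pmatrix}\delta_t\phi_t-\gamma\phi_t'\phi_t^\top w\\ \eta(\delta_t-\phi_t^\top w)\phi_t\end{pmatrix},\qquad F(z)=\begin{pmatrix}b-A\theta-B^\top w\\ \eta(b-A\theta-Cw)\end{pmatrix}.$$
Let $H(z)=h(\theta)$, where $h$ is the regularizer, and let $\mathrm{prox}_f(z)=\arg\min_u\{f(u)+\frac12|u-z|^2\}$. The two algorithms are:

- **Proximal TDC:** $z_{t+1}=\mathrm{prox}_{\alpha_tH}(z_t+\alpha_tF_t(z_t))$.
- **TDC-MP:** call the preceding point $z_{t+1/2}$, and set $z_{t+1}=\mathrm{prox}_{\alpha_tH}(z_t+\alpha_tF_t(z_{t+1/2}))$.

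**Assumption 2 (Regularizer).** $h$ is the sum of the indicator of a nonempty closed convex set and a finite convex function whose subgradients are $O(1+|\theta|)$. The starting point lies in $\operatorname{dom}H$.

**Assumption 3 (Stepsizes).** $\alpha_t$ is positive and nonincreasing, $\sum\alpha_t=\infty$, and $\sum\alpha_t^2<\infty$.

Both algorithms have the mean dynamics
$$\dot z\in F(z)-\partial H(z).\tag{1}$$
From each point of $\operatorname{dom}H$, (1) has a unique locally Lipschitz solution on $[0,\infty)$. Its derivative is almost everywhere the least-norm element of the right side [3, Chapter III].

At an equilibrium, $w=C^{-1}(b-A\theta)$ and $A^\top w\in\partial h(\theta)$. So there is exactly one equilibrium $z^*=(\theta^*,w^*)$, and $\theta^*$ minimizes $\frac12\mathrm{MSPBE}+h$.

## 3 Problem Formulation

A *change of basis* replaces $\phi$ by $T\phi$ with $T$ invertible. It alters the scales and correlations of the features but not the functions they represent. We seek the ratios $\eta$ that work for all bases and all regularizers.

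To each $\theta$ associate
$$x=C^{1/2}\theta,\qquad e=C^{-1/2}A\theta.\tag{2}$$
These are orthonormal coordinates, in $L^2$ of the state distribution, of the functions $V=\phi^\top\theta$ and $\Pi(V-\gamma PV)$. Here $P$ is the transition operator and $\Pi$ projects onto the feature span.

**Definition (Critical ratio).**
$$\eta^\star=\sup_{\theta\ne0}\left[\frac14\tan^2\angle(x,e)-\frac{|e|^2}{\langle x,e\rangle}\right],$$
with $\eta^\star=+\infty$ if $\langle x,e\rangle=0$ for some $\theta\neq0$.

By the interpretation above, $\eta^\star$ does not depend on the basis. It may be negative.

## 4 Theoretical Analysis

Assumptions 1–3 are in force throughout.

### 4.1 Convergence and Divergence

**Theorem 1.** Let $\eta>\eta^\star$. For every basis and every regularizer:

- (a) Solutions of (1) satisfy $|z(\tau)-z^*|\le Ke^{-\rho\tau}|z(0)-z^*|$, where $K,\rho>0$ depend only on $A,C,\eta$.
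- (b) Proximal TDC and TDC-MP converge to $z^*$ almost surely.
- (c) If $\alpha_t=a/(t+t_0)$ with $a\ge a_0(A,C,\eta)$, both satisfy $\mathbb E|z_t-z^*|^2=O(1/t)$.

**Theorem 2.** Let $\eta<\eta^\star$. There is a basis with the following properties.

- (a) Under the constraint $\theta_2=\dots=\theta_d=0$, with $\alpha_0$ small enough, both algorithms are almost surely unbounded from Lebesgue-almost every feasible starting point.
- (b) For $h=\|\theta\|_1$ and suitable rewards, the unique equilibrium of (1) is unstable.

Without a regularizer, TDC converges whenever $\eta C+A$ has positive definite symmetric part [4]. That condition remains sufficient in an orthonormal basis, so the choice of basis in Theorem 2 is essential.

**Proposition 1.** If $C=I$ and $\eta I+A$ has positive definite symmetric part, then conclusions (a)–(c) of Theorem 1 hold in that basis for every regularizer.

### 4.2 On-Policy and Off-Policy Learning

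**Theorem 3.**

- (a) Every on-policy problem has $\eta^\star\le\eta_\gamma=\dfrac{\gamma^2(4\gamma^2-3)}{4(1-\gamma^2)}$.
- (b) For $\gamma\ge\sqrt3/2$, equality holds for the alternating two-state chain with two features.
- (c) If the feature span contains the constants and the symmetric part of $A$ is not positive definite, then $\eta^\star=\infty$.

**Remark.** Equal stepsizes are safe on all on-policy problems when $\gamma$ is below $\big((\sqrt{65}-1)/8\big)^{1/2}\approx0.9396$, and unsafe above it. As $\gamma\to1$, the required ratio is asymptotic to $1/(8(1-\gamma))$, whatever the dimension or condition number. By (c), on any problem with a bias feature on which TD is unstable, no ratio is safe for all bases.

### 4.3 Operator Splitting

In this subsection the auxiliary weights may be regularized too. Thus $H(z)=h(\theta)+\eta h_w(w)$, where $h_w$ also satisfies Assumption 2. The choice $h_w=\frac\beta2|w|^2$ gives the mean dynamics of TD with regularized corrections (TDRC) [5].

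**Theorem 4.**

- (a) $-F$ is strongly monotone in some inner product $\langle\theta,\theta'\rangle+\lambda\langle w,w'\rangle$, $\lambda>0$, if and only if $\eta^\star<0$. In that case, for all $\eta,h,h_w$ and all bases, (1) has a unique equilibrium and conclusions (a)–(c) of Theorem 1 hold for it.
- (b) If $\eta^\star>0$ and $h_w=\frac\beta2|w|^2$ with $\beta>0$, there is one basis in which the conclusion of Theorem 2(a) holds for every $\eta$.

So on-policy proximal TDC is a monotone forward-backward method whenever $\gamma<\sqrt3/2$, and this constant is sharp. Above it, no stepsize ratio makes proximal TDRC safe.

### 4.4 Related Work

The closest result is the fixed-ratio condition of Maei [4] quoted above, extended to TDRC in [5]. Both concern unregularized value weights and use the eigenvalues of a linear system. Finite-sample bounds for two-time-scale TDC appear in [6].

Yu [7] analyzes constrained gradient TD methods, treating TDC on two time scales and GTD2 also on a single time scale. Liu et al. [8] prove finite-sample bounds for the saddle-point methods and explain in their Section 5.4 why the analysis excludes TDC. We know of no earlier fixed-ratio convergence theorem for proximal TDC with general convex regularizers, and no earlier on-policy counterexample.

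Lemma 4 below is a version of the Zames–Falb multiplier criterion [9]. Such multipliers were extended to gradients of multivariate convex functions in [10] and applied to optimization algorithms in [11]. In general they give only sufficient conditions. The contribution here is an explicit multiplier that matches the counterexample exactly.

## 5 Summary

A convex regularizer can destabilize TDC even on-policy. The critical ratio $\eta^\star$ separates the stepsize ratios that are safe for all bases and regularizers from those that are not. Its sign determines whether TDC is a strongly monotone splitting method. We have not treated the boundary case $\eta=\eta^\star$. For the $\ell_1$ penalty we proved instability of the mean dynamics, but not almost sure nonconvergence of the sampled iterates.

## Appendix: Technical Proofs

The positive constants $K$ and $\varepsilon$ may change from line to line.

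### A.1 Geometry of the Critical Ratio

Normalize $|e|=1$, and put $p=\langle x,e\rangle$ and $X=|x|^2$. The expression defining $\eta^\star$ equals $(X/p^2-1)/4-1/p$. By compactness, $\eta>\eta^\star$ if and only if
$$X<(4\eta+1)p^2+4p\quad\text{whenever }|e|=1.\tag{3}$$
If $\eta<\eta^\star$, the strict reverse inequality holds for some $\theta$.

**Lemma 1.** Let $\eta\ge0$. Then $\eta>\eta^\star$ if and only if there is a real $\ell\neq2$ such that
$$|x-\ell e|^2<N|e|^2\quad\text{for all }\theta\ne0,\qquad N:=\ell^2-\frac{(\ell-2)^2}{4\eta+1}.\tag{4}$$

*Proof.* Let $W$ be the compact set of pairs $(p,X)$ with $|e|=1$. Condition (3) says that $W$ lies strictly below a parabola. Condition (4) says that $W$ lies strictly below its tangent line $X=2\ell p-(\ell-2)^2/(4\eta+1)$. So (4) implies (3).

For the converse we use the classical convexity argument for two quadratic forms [12]. Both $p$ and $X$ are quadratic forms in $e$, so they map the unit circle of any plane onto an ellipse, possibly degenerate. A chord between two points of $W$ lies in such a filled ellipse. Each point of the chord is therefore on or vertically below a point of $W$, and hence strictly below the parabola.

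Every point of $\operatorname{conv}W$ is on or vertically below a boundary point of $\operatorname{conv}W$, and every boundary point lies on a chord. Thus $\operatorname{conv}W$ is disjoint from the parabola's closed epigraph. A strictly separating line cannot be vertical, and we raise it until it is tangent. A small perturbation ensures $\ell\ne2$. ∎

**Lemma 2.** If $0\le\eta<\eta^\star$, there are $\theta$ and a unit vector $n$ such that $\xi=\langle n,x\rangle$ and $\zeta=\langle n,e\rangle$ satisfy
$$\eta\xi^2+\xi\zeta+|e|^2-\zeta^2<0.\tag{5}$$
In particular $\xi\neq0$.

*Proof.* Choose $\theta$ with $|e|=1$ that strictly reverses (3). Write $x=pe+qe'$ with $e'$ a unit vector orthogonal to $e$. For a unit vector $n=n_1e+n_2e'$, the left side of (5) is
$$\eta(pn_1+qn_2)^2+(pn_1+qn_2)n_1+n_2^2.$$
This form has determinant $\eta p^2+p-q^2/4=\frac14[(4\eta+1)p^2+4p-X]<0$, so it takes a negative value. ∎

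### A.2 A Frequency Inequality

Let $L$ be the linear part of $F$. Eliminating $w$ from $sI-L$, for a complex variable $s$, leaves the Schur complement
$$Z(s)=sI+A-\eta B^\top(sI+\eta C)^{-1}A=sI+(sI+\eta A^\top)(sI+\eta C)^{-1}A.$$
Note that $Z(0)=A^\top C^{-1}A$ is positive definite, and that $Z(i\omega)-i\omega I$ is bounded for real $\omega$.

Extend (2) to complex $\theta$, and write $\dagger$ for the conjugate transpose. In an orthonormal eigenbasis of $C$ with eigenvalues $c_j$,
$$\theta^\dagger Z(s)\theta=\sum_j\left[\frac{s|x_j|^2}{c_j}+\frac{s\,\bar x_je_j+\eta c_j|e_j|^2}{s+\eta c_j}\right].\tag{6}$$
The next lemma shows that one phase rotation makes the real part positive at all frequencies.

**Lemma 3.** If $\eta>\max(\eta^\star,0)$, there are $\mu,\varepsilon>0$ such that
$$\operatorname{Re}\big[(1-i\mu)\,\theta^\dagger Z(i\omega)\theta\big]\ge\varepsilon(1+\omega)|\theta|^2\qquad(\omega\ge0,\ \theta\in\mathbb C^d).$$

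*Proof.* Take $\ell,N$ from Lemma 1, so that $0<N<\ell^2$. The definition of $N$ gives
$$a_1:=\eta(\ell^2-N)=\tfrac N4-\ell+1,\qquad a_2:=N(\eta+\tfrac14)=\eta\ell^2+\ell-1.$$
Both numbers are positive. Set $\mu=\sqrt{a_1/a_2}$.

Fix $j$, and put $\nu=\omega/(\eta c_j)$ and $u=e_j/(1+i\nu)$. The $j$th summand of (6) is
$$S_j=i\eta\nu|x_j|^2+i\nu\bar x_ju+(1-i\nu)|u|^2.$$
We claim that
$$N\big(\operatorname{Re}[(1-i\mu)S_j]-|e_j|^2\big)+|x_j-\ell e_j|^2\ge0.\tag{7}$$
The left side is the following Hermitian form in $(x_j,u)$:
$$(1+N\nu\mu\eta)|x_j|^2+2\operatorname{Re}\Big[\Big(\tfrac{N\nu}{2}(\mu+i)-\ell(1+i\nu)\Big)\bar x_ju\Big]+\big(\ell^2(1+\nu^2)-N\nu(\mu+\nu)\big)|u|^2.$$
Its first coefficient is positive. Its determinant is
$$\begin{aligned}&N\nu\Big[\mu\eta\big(\ell^2(1+\nu^2)-N\nu(\mu+\nu)\big)+(\ell-1)(\mu+\nu)-\tfrac{N\nu}4(1+\mu^2)\Big]\\&\quad=N\nu\big[\mu a_1\nu^2-(a_1+\mu^2a_2)\nu+\mu a_2\big]\\&\quad=N\nu\mu a_2(1-\mu\nu)^2\ \ge\ 0.\end{aligned}$$
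This proves (7). Summing over $j$ and using (4) gives
$$\operatorname{Re}[(1-i\mu)\theta^\dagger Z(i\omega)\theta]\ge|e|^2-|x-\ell e|^2/N\ge\varepsilon|\theta|^2.$$
The left side is also at least $(\mu\omega-K)|\theta|^2$. A convex combination of the two bounds proves the lemma. ∎

### A.3 Exponential Stability

**Lemma 4.** Suppose $\eta C+A$ has positive definite symmetric part. Let $k\ge0$ satisfy $\int_0^\infty\min(r,1)k(r)\,dr<\infty$, and put
$$m(\omega)=\int_0^\infty(1-e^{-i\omega r})k(r)\,dr.$$
Suppose $|m|$ is bounded away from zero outside each neighborhood of $0$, and
$$\operatorname{Re}\big[\overline{m(\omega)}\,\theta^\dagger Z(i\omega)\theta\big]\ge\varepsilon|m(\omega)|^2|\theta|^2\qquad(\omega\ge0,\ \theta\in\mathbb C^d).\tag{8}$$
Then conclusion (a) of Theorem 1 holds for every $h$, with constants independent of $h$ and $b$.

*Proof.* **Step 1: the linear part is stable.** Along $\dot z=Lz$,
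$$\frac{d}{d\tau}\Big(|\theta-w/\eta|^2+|w|^2/\eta\Big)=-2w^\top(C+A/\eta)w.$$
If $w\equiv0$ then $A\theta=0$, so $\theta=0$. By LaSalle's principle, $L$ is Hurwitz.

**Step 2: the multiplier.** By conjugation, (8) holds for all real $\omega$. The quantity $\operatorname{Re}\theta^\dagger Z(i\omega)\theta$ is at least $\varepsilon|\theta|^2$ near $\omega=0$, and at least $-K|\theta|^2$ everywhere. Hence, for a small $\delta>0$, the symbol $M=\delta+m$ satisfies
$$\operatorname{Re}[\overline M\,\theta^\dagger Z\theta]\ge\varepsilon|M|^2|\theta|^2,\qquad|M|\ge\delta.\tag{9}$$
The corresponding operator from $H^1(\mathbb R)$ to $L^2(\mathbb R)$ is
$$\mathcal M\theta=\delta\theta+\int_0^\infty\big(\theta-\theta(\cdot-r)\big)k(r)\,dr,$$
where the integral converges in $L^2$.

**Step 3: truncation.** Measure $z$ from the equilibrium, and let
$$g(\theta)=h(\theta^*+\theta)-h(\theta^*)-\langle A^\top w^*,\theta\rangle.$$
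Then $g$ is convex and $g\ge0=g(0)$. A solution of (1) obeys $\dot z=Lz-(y,0)$, with $y$ locally bounded and $y\in\partial g(\theta)$ almost everywhere. Since $\langle y,\theta\rangle\ge g(\theta)$, we have $\frac12\frac d{d\tau}|z|^2+g(\theta)\le\|L\||z|^2$. Therefore $g(\theta)$ is locally integrable, and
$$|z(\tau)|\le e^{\|L\|\tau}|z(0)|,\qquad\int_0^1g(\theta)\,d\tau\le K|z(0)|^2.\tag{10}$$

Fix $T>0$, and define
$$\tilde z(\tau)=\begin{cases}0,&\tau\le-1,\\(1+\tau)z(0),&-1\le\tau\le0,\\z(\tau),&0\le\tau\le T,\\e^{(\tau-T)L}z(T),&\tau\ge T.\end{cases}$$
By Step 1, $\tilde z\in H^1(\mathbb R)$. With $\tilde y=y\mathbf 1_{[0,T]}$ we have $\dot{\tilde z}=L\tilde z-(\tilde y,0)+f$, where $f$ is supported on $[-1,0]$ and $\|f\|_2\le K|z(0)|$. Taking Fourier transforms and eliminating $\tilde w$ gives
$$Z(i\omega)\widehat{\tilde\theta}=\hat q-\widehat{\tilde y},\qquad\|q\|_2\le K|z(0)|,\qquad\|\tilde w\|_2\le K\big(\|\tilde\theta\|_2+|z(0)|\big).\tag{11}$$

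**Step 4: convexity.** For $r>0$, the subgradient inequality gives
$$\begin{aligned}\langle\tilde y,\tilde\theta-\tilde\theta(\cdot-r)\rangle_{L^2}&\ge\int_0^T\big[g(\tilde\theta(\tau))-g(\tilde\theta(\tau-r))\big]d\tau\\&\ge-\int_{-r}^0g(\tilde\theta)\,d\tau\ \ge\ -\min(r,1)\,g(\theta(0)).\end{aligned}$$
Also $\langle\tilde y,\tilde\theta\rangle\ge0$, so $\langle\tilde y,\mathcal M\tilde\theta\rangle\ge-Kg(\theta(0))$. By Plancherel's theorem, (9) and (11),
$$\varepsilon\|\mathcal M\tilde\theta\|_2^2\le\langle\mathcal M\tilde\theta,q-\tilde y\rangle\le K\|\mathcal M\tilde\theta\|_2|z(0)|+Kg(\theta(0)).$$
Since $|M|\ge\delta$ and $T$ is arbitrary,
$$\int_0^\infty|z|^2\le K\big(|z(0)|^2+g(\theta(0))\big).$$
By (10), at some time in $[0,1]$ we have $g(\theta)\le K|z(0)|^2$. Applying the last bound from that time yields $\int_0^\infty|z|^2\le K|z(0)|^2$.

**Step 5: exponential decay.** We finish with Datko's argument [13]. The function $J(\tau)=\int_\tau^\infty|z|^2$ satisfies $J\le K|z(\tau)|^2=-KJ'$, so it decays exponentially. By (10), $|z(\tau)|^2\le KJ(\tau-1)$ for $\tau\ge1$. ∎

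### A.4 From the Mean Dynamics to the Algorithms

The next two lemmas apply to both algorithms and allow a regularizer $h_w$. They use the standard Poisson equation technique [14]. Let $\tau_t=\sum_{i<t}\alpha_i$.

**Lemma 5.** Fix $T$. Run either algorithm from $z_j\in\operatorname{dom}H$ at step $j$, and let $\bar z$ solve (1) with $\bar z(\tau_j)=z_j$. Whenever $0\le\tau_t-\tau_j\le T$,
$$\mathbb E\big[|z_t-\bar z(\tau_t)|^2\mid Y_0,\dots,Y_{j-1}\big]\le K_T\,\alpha_j(1+|z_j|)^2.$$

*Proof.* For $v\in\partial H(z)$ we have $z=\mathrm{prox}_{\alpha H}(z+\alpha v)$. Nonexpansiveness and Assumption 2 then give
$$|z_{t+1}-z_t|\le K\alpha_t(1+|z_t|),\tag{12}$$
and likewise for the half step. Also $|\dot{\bar z}|\le K(1+|\bar z|)$. With $R=1+|z_j|$, both paths and their speeds are therefore $O(R)$ on the window. For either algorithm,
$$(z_{t+1}-z_t)/\alpha_t=F_t(z_t)-v_t+O(\alpha_tR),\qquad v_t\in\partial H(z_{t+1}),\quad|v_t|=O(R).$$

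Interpolate $z_t$ linearly, and put $\Delta=z-\bar z$ and $\Delta_t=\Delta(\tau_t)$. Write $\dot{\bar z}=F(\bar z)-\bar v$. On $[\tau_t,\tau_{t+1}]$, monotonicity of $\partial H$ gives $\langle\Delta,v_t-\bar v\rangle\ge-K\alpha_tR^2$. Integrating the derivative of $|\Delta|^2$,
$$|\Delta_{t+1}|^2\le(1+K\alpha_t)|\Delta_t|^2+2\alpha_tf_t(Y_t)+K\alpha_t^2R^2,$$
where $f_t(Y_t)=\langle\Delta_t,F_t(z_t)-F(z_t)\rangle$.

The function $f_t$ is determined by $Y_0,\dots,Y_{t-1}$ and has stationary mean zero. It satisfies $f_t=O(R^2)$ and $f_{t+1}-f_t=O(\alpha_tR^2)$. Let $Q$ be the transition matrix of $Y$. The mean-zero solution of $\psi_t-Q\psi_t=f_t$ obeys the same bounds, and $\mathbb Ef_t(Y_t)=\mathbb E[\psi_t(Y_t)-\psi_t(Y_{t+1})]$. Summation by parts bounds every partial sum of $\alpha_t\mathbb Ef_t(Y_t)$ on the window by $K\alpha_jR^2$. The discrete Grönwall inequality finishes the proof. ∎

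**Lemma 6.**

- (i) Conclusion (a) of Theorem 1 implies conclusions (b) and (c).
- (ii) Let $h$ be the indicator of a subspace and $h_w=\frac\beta2|w|^2$ with $\beta\ge0$, so that (1) is affine on $\operatorname{dom}H$. If its linear part $L_0$ has an eigenvalue with positive real part, the conclusion of Theorem 2(a) holds.

*Proof.* Given $T$, let $j_0=0$, and let $j_{n+1}$ be the first index with $\tau_{j_{n+1}}\ge\tau_{j_n}+T$. Since $T\alpha_{j_{n+1}}\le\sum_{j_n\le t<j_{n+1}}\alpha_t^2$, we have $\sum_n\alpha_{j_n}<\infty$.

(i) Choose $T$ so that the flow shrinks distances to $z^*$ by a factor of at least $4$ after time $T$. Put $u_t=(\mathbb E|z_t-z^*|^2)^{1/2}$. For large $n$, Lemma 5 gives
$$u_{j_{n+1}}\le\tfrac12u_{j_n}+K\sqrt{\alpha_{j_n}},\qquad u_t\le K\big(u_{j_n}+\sqrt{\alpha_{j_n}}\big)\quad(j_n\le t\le j_{n+1}).$$
Thus $\sum_nu_{j_n}^2<\infty$, and $\sum_t\alpha_t|z_t-z^*|^2<\infty$ almost surely. In particular $\liminf|z_t-z^*|=0$. By (12), each late crossing of $|z_t-z^*|$ from $\varepsilon$ to $2\varepsilon$ adds at least a fixed positive amount to this sum. There are only finitely many such crossings, so $z_t\to z^*$.

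If $\alpha_t=a/(t+t_0)$ with $a\ge2T$, then $\alpha_{j_{n+1}}/\alpha_{j_n}\to e^{-T/a}>1/2$. The same recursion then bounds $u_{j_n}/\sqrt{\alpha_{j_n}}$, so $u_t^2=O(\alpha_t)$.

(ii) Each update is affine, and is invertible if $\alpha_0$ is small. The difference of two runs on the same samples follows the algorithm with zero rewards. Take $T=1$, and let $U_n$ be the matrix of that algorithm over window $n$. Lemma 5, applied to basis vectors, together with $\sum\alpha_{j_n}<\infty$ shows that $U_n\to e^{L_0}$ almost surely.

Split a vector as $v_1+v_2$ along the spectral subspaces of $e^{L_0}$ for moduli $>1$ and $\le1$. In adapted norms, every matrix close to $e^{L_0}$ preserves the cone $\|v_2\|\le\|v_1\|$ and multiplies $\|v_1\|$ there by at least a fixed factor greater than $1$. So the products $U_n\cdots U_0$ are almost surely unbounded. The starting points with bounded orbits then lie in a proper affine subspace, and Fubini's theorem concludes. ∎

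### A.5 Proofs of the Main Results

**Proof of Theorem 1.** We first check that $\theta^\top(\eta C+A)\theta=\eta|x|^2+\langle x,e\rangle$ is positive. This is clear if $\langle x,e\rangle\ge0$. Otherwise $\eta>\eta^\star$ and Cauchy–Schwarz give
$$\eta>\frac{|e|^2}{|\langle x,e\rangle|}\ge\frac{|\langle x,e\rangle|}{|x|^2}.$$

Take $\mu$ from Lemma 3, and define $\sigma\in(0,1)$ by $\tan(\pi\sigma/2)=\mu$. Use the kernel $k(r)=\sigma r^{-1-\sigma}/\Gamma(1-\sigma)$ of the fractional derivative of order $\sigma$. Its symbol has constant phase:
$$m(\omega)=(i\omega)^\sigma=\omega^\sigma\cos(\pi\sigma/2)\,(1+i\mu)\qquad(\omega\ge0).$$
Since $1+\omega\ge\omega^\sigma$, Lemma 3 implies (8). Apply Lemmas 4 and 6(i). ∎

**Proof of Proposition 1.** Take $k(r)=\eta e^{-\eta r}$, so that $m(\omega)=i\omega/(i\omega+\eta)$. With all $c_j=1$, (6) gives
$$\operatorname{Re}[\overline m\,\theta^\dagger Z\theta]=|m|^2\big(\eta|\theta|^2+\operatorname{Re}\theta^\dagger A\theta\big).$$
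Apply Lemmas 4 and 6(i). ∎

**Proof of Theorem 2.** Take $x,e,n$ from Lemma 2, and let $C_\Lambda=nn^\top+\Lambda(I-nn^\top)$. Change basis by $C_\Lambda^{1/2}C^{-1/2}$. The new covariance is $C_\Lambda$, and $C^{-1/2}AC^{-1/2}$ is unchanged. Hence $\theta_\Lambda=C_\Lambda^{-1/2}x$ has the same pair $(x,e)$.

Constrain $\theta$ to the line through $\theta_\Lambda$. Any zero of $\chi_\Lambda(s)=\theta_\Lambda^\top Z(s)\theta_\Lambda$ with $\operatorname{Re}s>0$ is an eigenvalue of the constrained dynamics, with eigenvector $(\theta_\Lambda,-\eta(sI+\eta C_\Lambda)^{-1}A\theta_\Lambda)$. By (6), as $\Lambda\to\infty$,
$$\chi_\Lambda(s)\to|e|^2-\zeta^2+s\xi^2+\frac{s\xi\zeta+\eta\zeta^2}{s+\eta}=\frac{\xi^2s^2+(\eta\xi^2+\xi\zeta+|e|^2-\zeta^2)s+\eta|e|^2}{s+\eta},$$
locally uniformly on $\operatorname{Re}s>0$. By (5), both roots of the numerator have positive real part. By Hurwitz's theorem, $\chi_\Lambda$ has such a zero for large $\Lambda$. An orthogonal change of basis moves the line to the first coordinate axis, and Lemma 6(ii) gives (a).

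For (b), let $u$ be the first coordinate vector. Choose rewards $r=\phi^\top C^{-1}b$ with $b=Au+CA^{-\top}u$. Then $z^*=(u,A^{-\top}u)$ is the equilibrium for $h=\|\theta\|_1$, and the $\theta$-component of $F(z^*)$ is $u$. Near $z^*$, coordinates $2,\dots,d$ of that component lie in $(-1,1)$, so the subdifferential absorbs them. Thus $z^*+e^{\tau L_0}v$, for $v$ in the constraint subspace of (a), solves (1) while it stays near $z^*$. Since $L_0$ has an unstable eigenvalue, $z^*$ is unstable. ∎

**Proof of Theorem 3.** (a) On-policy, Cauchy–Schwarz gives $\|C^{-1/2}BC^{-1/2}\|\le\gamma$, that is, $|x-e|\le\gamma|x|$. Now normalize $|x|=1$, and put $p=\langle x,e\rangle$ and $c=1-\gamma^2$. Then $p>0$ and $|e|^2\le2p-c$. The expression defining $\eta^\star$ is
$$\frac{|e|^2(1-4p)}{4p^2}-\frac14.$$
Note that $\eta_\gamma=\frac1{4c}+c-\frac54\ge-\frac14$. If $p\ge\frac14$, the expression is at most $-\frac14$. Otherwise it is at most
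$$\frac{(2p-c)(1-4p)}{4p^2}-\frac14=\eta_\gamma-\frac c4\Big(\frac1p-\frac{1+2c}{c}\Big)^2\le\eta_\gamma.$$

(b) For the alternating chain, $C^{-1/2}BC^{-1/2}$ is symmetric with eigenvalues $\pm\gamma$. So $|e|^2=2p-c$ always, and $p$ takes every value in $[1-\gamma,1+\gamma]$. This interval contains $c/(1+2c)$ when $\gamma\ge2c$, which holds for $\gamma\ge\sqrt3/2$.

(c) The constant function $1$ gives $\theta^\top A\theta=1-\gamma>0$. If this form is not positive definite, it vanishes somewhere on the unit sphere, by connectedness. ∎

**Proof of Theorem 4.** (a) Write $\lambda=(\ell-1)/\eta$ with $\ell>1$, and let $v=C^{1/2}w$. In the weighted inner product,
$$\begin{aligned}-\langle Lz,z\rangle&=\langle x,e\rangle+\langle x+(\ell-2)e,v\rangle+(\ell-1)|v|^2\\&=(\ell-1)\Big|v+\frac{x+(\ell-2)e}{2(\ell-1)}\Big|^2+|e|^2-\frac{|x-\ell e|^2}{4(\ell-1)}.\end{aligned}$$
At $\eta=0$, the constant in (4) is $N=4(\ell-1)$. Lemma 1 therefore shows that this form is positive definite for some $\ell>1$ exactly when $\eta^\star<0$.

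Since $H$ is separable, $\partial H$ is maximal monotone in the weighted inner product. So $\partial H-F$ is maximal and strongly monotone. It has a unique zero, and (1) contracts exponentially. Apply Lemma 6(i).

(b) Apply Lemma 2 with $\eta=0$. Repeat the construction of Theorem 2 with $C_\Lambda=\Lambda^{-1}nn^\top+\Lambda(I-nn^\top)$. The characteristic function is now
$$\chi(s)=\theta_\Lambda^\top\big[sI+A-\eta B^\top\big(sI+\eta(C_\Lambda+\beta I)\big)^{-1}A\big]\theta_\Lambda.$$
Its value at zero does not depend on $\eta$, and as $\Lambda\to\infty$,
$$\chi(0)=\sum_j\Big[x_je_j-\frac{c_j}{c_j+\beta}(x_j-e_j)e_j\Big]\longrightarrow\xi\zeta+|e|^2-\zeta^2<0.$$
Fix $\Lambda$ with $\chi(0)<0$. For each $\eta$, $\chi(s)\to+\infty$ as $s\to+\infty$, so $\chi$ has a positive zero. Apply Lemma 6(ii). ∎
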